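# A Complete Classification of Convex Delay Functions for Minimum Delay Routing in Stochastic Queueing Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study minimum delay routing in discrete-time FIFO networks, where a source splits its packets independently at random over given paths. Learning methods for this problem rely on the mean delay being convex in the splitting probabilities, and Fu and Modiano conjectured that it always is. We decide this question for every system of paths. The delay is convex for all bounded i.i.d. arrivals and all link distributions if and only if the paths are disjoint after an initial segment common to all of them. Under Poisson arrivals exactly one more class appears: paths that may merge but never separate. Among arrival laws $(p_m)$ of finite variance, this whole class is convex precisely when $m!\,p_m$ is log-convex. For this class and Poisson arrivals, we also give a learning algorithm whose only feedback is the total backlog. Over $T$ slots, its expected cumulative backlog is within $\tilde O(\sqrt T)$ of that of the best static policy in a known convex set. The link capacities may be any bounded sequences, fixed in advance, that leave slack for the policies in this set.**

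## I. Introduction

Minimum delay routing asks how traffic should be divided among the paths of a network. In the formulation of Cantor and Gerla [2] and Gallager [3], the delay is a sum of convex functions of the link loads. Convexity is what allows local measurements to lead to a globally optimal routing.

In a stochastic queueing network, the delay at a link also depends on its service distribution and on how upstream links have shaped its traffic. Fu and Modiano [1] therefore proposed to learn the true delay function from observed queue lengths. They gave a regret bound of $O(T^{3/4}\ln^2T)$ under the condition that this function is convex. Convexity was known for single and parallel queues [4], [5]. They stated it for non-overlapping paths and conjectured it for general networks.

A small example shows what can go wrong. One packet arrives in each slot, and two paths of different lengths join at a link that occasionally serves only one packet. If all traffic takes one path, no packet waits. If a fraction $r$ takes the first path, packets from different slots collide at a rate proportional to $r(1-r)$, so the delay is not convex. Yet with Poisson arrivals, as we will see, the same network has a convex delay function for every choice of link distributions. The answer depends on both the paths and the arrivals.

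In this paper, we determine this dependence (Theorem 1). Call a system of paths a *fan* if the paths are disjoint after an initial segment common to all of them. Call it *confluent* if paths that meet stay together, as they do under destination-based forwarding. We prove three equivalences, each for convexity under all link distributions.

- Convexity holds for all bounded i.i.d. arrivals exactly on fans.
- It holds for Poisson arrivals of every rate exactly on fans and confluent systems.
- An arrival law of finite variance gives convexity on every confluent system exactly when $m!\,p_m$ is log-convex.

The closest earlier results on networks concern directional convexity in tandem queues [6], [7]. That property controls the effect of adding traffic, but not of moving traffic between paths that interact. We use positive semidefinite discrete Hessians instead, an idea that Dughmi, Roughgarden and Yan [8] used to show that Poisson rounding of matroid rank functions is concave. We propagate a class of functions through arrival and service operators, in the manner of [9]. Our counterexamples use expansions in rare events, similar in spirit to light-traffic expansions [10].

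On confluent systems, convexity holds for every realization of the link capacities, and jointly in the routing vectors of all slots. We use this to design the *backlog sampling* algorithm for Poisson arrivals. Its regret is $\tilde O(\sqrt T)$ against the best static policy in a known convex set, for any bounded capacity sequences that are fixed in advance and leave slack for that set (Theorem 2). Related guarantees cover parallel servers with fixed unknown rates [11], convergence to stationary points in scheduling [12], and stability and utility in adversarial networks [13].

Section II describes the model and Section III proves the classification. Section IV presents the algorithm, Section V analyzes it, and Section VI concludes.

## II. Model and Problem Formulation

### A. Network Model

A source sends packets over $K$ distinct paths, each a sequence of distinct links. There are $n$ links, and the longest path has $\ell$ links. The union of the paths may contain cycles.

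In slot $t$, $a(t)$ packets arrive. These numbers are i.i.d., with $\Pr[a(t)=m]=p_m$ and mean $\lambda\in(0,\infty)$. Under the routing vector $\boldsymbol r$, each packet independently takes path $k$ with probability $r_k$ and joins its first link.

Let $X_e(t)$ be the number of packets at link $e$ after the arrivals of slot $t$. The link offers service $c_e(t)$ and serves $S_e(t)=\min\{X_e(t),c_e(t)\}$ packets in FIFO order. Ties among packets that reached it in the same slot are broken uniformly at random. A served packet joins its next link in slot $t+1$, or leaves.

The offered services are independent of the arrivals and the routing. A choice of *link laws* means that they are bounded, i.i.d. over time and independent across links. This is the model of [1], with unbounded arrivals allowed and three conventions fixed: per-packet routing, one slot per hop, and random ties.

We also consider *memoryless forwarding*. Here the source chooses among entry links $e_1,\dots,e_K$. A packet served at $e$ independently moves to $j$ with probability $P_{ej}$, and leaves with the remaining probability. In this case the law of $X(\cdot)$ does not depend on the order in which links serve their packets.

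### B. Problem Formulation

Write $|X(t)|=\sum_eX_e(t)$. Starting from an empty network, the delay function is
$$D(\boldsymbol r)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E|X(t)|\in[0,\infty].$$
In a stable network this is the steady-state mean backlog, which is proportional to the mean delay by Little's law. In [1], only the packets left unserved in a slot are counted. In steady state the two versions differ by $\lambda$ times the mean path length. This is affine in $\boldsymbol r$ and does not affect convexity.

**Definition 1.** *The paths form a* fan *if deleting an initial segment common to all of them, possibly empty, leaves them pairwise link-disjoint. They are* confluent *if any two paths that share a link coincide from that link on.*

Confluent paths are the special case of memoryless forwarding in which $P$ has entries $0$ and $1$.

## III. Convexity of the Delay Function

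### A. The Classification

Put $q_m=m!\,p_m$. The sequence $(q_m)$ is *log-convex* if $q_{m+1}^2\le q_mq_{m+2}$ for all $m\ge0$.

**Theorem 1.**

*(a) For a given system of paths, $D$ is convex for all bounded arrival laws and all link laws if and only if the paths form a fan.*

*(b) For a given system of paths, $D$ is convex for Poisson arrivals of every rate and all link laws if and only if the paths form a fan or are confluent.*

*(c) For a given arrival law of finite variance, $D$ is convex for all confluent systems and all link laws if and only if $(q_m)$ is log-convex.*

*The "if" statements hold for arbitrary offered-service processes. In each "only if" statement, the counterexample has $D$ finite on the whole simplex.*

Part (a) shows that with unrestricted arrivals, the only overlap that always preserves convexity is a trunk shared by all paths. In part (c), Poisson laws satisfy the condition with equality. Mixed Poisson laws, such as the geometric and negative binomial, satisfy it by the Cauchy–Schwarz inequality. No bounded law with positive mean does.

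### B. Sufficient Conditions

Averages and upper limits of convex functions are convex. It therefore suffices to prove that $\mathbb E|X(t)|$ is convex when the offered services are fixed. The first proposition adapts the known case of parallel queues [4], [5].

**Proposition 1.** *On a fan, $\mathbb E|X(t)|$ is convex in $\boldsymbol r$ for any fixed arrival counts and offered services.*

*Proof.* The backlog and departure times of the common segment do not depend on $\boldsymbol r$. Number the packets leaving it in order, and let $\xi_i$ indicate that packet $i$ takes path $k$. These indicators are independent with mean $r_k$.

The rest of path $k$ is a tandem. Iterating Lindley's recursion expresses its backlog at time $t$ as
$$\max_j\Big(\sum_{i\ge j}\xi_i-b_j\Big),$$
with constants $b_j\in[0,\infty]$ that are not all infinite. Fix $i<i'$ and set $\xi_i=\xi_{i'}=0$. Let $y_1,y_2,y_3$ be the maxima over $j\le i$, $i<j\le i'$ and $j>i'$. The mixed difference of the backlog in $\xi_i,\xi_{i'}$ equals
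$$\psi(\max\{y_1+1,y_2\})-\psi(\max\{y_1,y_2\}),\qquad \psi(y)=\max\{y+1,y_3\}-\max\{y,y_3\}.$$
It is nonnegative because $\psi$ is nondecreasing. The second derivative of the expected backlog in $r_k$ is a sum of expectations of these differences. Summing over $k$ finishes the proof. □

**Proposition 2.** *Suppose forwarding is memoryless and $(q_m)$ is log-convex. Fix any initial state and any offered services. If the source uses $\boldsymbol r(s)$ in slot $s$, then $\mathbb E|X(t)|$ is jointly convex in $(\boldsymbol r(1),\dots,\boldsymbol r(t))$.*

We prove this with two lemmas. Replacing $p_m$ by a multiple of $\rho^mp_m$ preserves log-convexity, and the expectations converge as $\rho\uparrow1$ by monotone convergence. We may therefore assume that $a(t)$ has moments of all orders. Let every $\boldsymbol r(s)$ be an affine function of one parameter $\theta\in[0,1]$.

To treat simultaneous service one packet at a time, give each link an *outbox*. A link sends its served packets to its outbox, and at the end of the slot each outbox is emptied according to $P$. Call links and outboxes *stations*, and for this proof let $P$ denote the routing matrix between stations. Include the exit as an index $0$, so that each row sums to one.

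Let $\mathbf 1_j$ be the unit vector of station $j$, with $\mathbf 1_0=0$, and put $\Delta_jV(x)=V(x+\mathbf 1_j)-V(x)$. Consider functions $V(x,\theta)$ that are $C^2$ in $\theta$ and, together with their two derivatives, are bounded by a polynomial in $|x|$. Let $\mathcal V$ consist of those that satisfy, everywhere,

- **(V1)** $V(x+\mathbf 1_e)\ge\sum_jP_{ej}V(x+\mathbf 1_j)$ for every station $e$;
- **(V2)** $Z^2V\ge0$ for every operator $Z=\alpha\partial_\theta+\sum_iu_i\Delta_i$ with real constant coefficients.

One service opportunity at station $e$ acts by
$$\mathsf S_eV(x)=\begin{cases}\sum_jP_{ej}V(x-\mathbf 1_e+\mathbf 1_j),&x_e\ge1,\\ V(x),&x_e=0.\end{cases}$$

**Lemma 1.** *$\mathsf S_e$ maps $\mathcal V$ into $\mathcal V$.*

*Proof.* Condition (V1) says that $\mathsf S_fV\le V$ for all $f$, so we must show that $\mathsf S_f\mathsf S_eV\le\mathsf S_eV$. This is immediate if $f=e$ or $x_f=0$. If $f\ne e$ and $x_e,x_f\ge1$, the two operators commute at $x$, and $\mathsf S_e\mathsf S_fV\le \mathsf S_eV$. If $x_e=0$, then $\mathsf S_f\mathsf S_eV(x)\le\mathsf S_fV(x)\le V(x)=\mathsf S_eV(x)$.

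For (V2), when $x_e\ge1$ we have $Z^2\mathsf S_eV(x)=\sum_jP_{ej}Z^2V(x-\mathbf 1_e+\mathbf 1_j)\ge0$.

Now let $x_e=0$ and put $\tilde\Delta=\sum_jP_{ej}\Delta_j$. On the face $\{x_e=0\}$ we have $\mathsf S_eV=V$ and $\Delta_e\mathsf S_eV=\tilde\Delta V$. Direct expansion gives $\Delta_e^2\mathsf S_eV=\tilde\Delta^2V+\gamma$ there, where
$$\gamma(x)=\sum_jP_{ej}\Big[V(x+\mathbf 1_j+\mathbf 1_e)-\sum_iP_{ei}V(x+\mathbf 1_j+\mathbf 1_i)\Big].$$
By (V1), $\gamma\ge0$. Let $\tilde Z$ be $Z$ with $\Delta_e$ replaced by $\tilde\Delta$. The other terms of $Z$ stay within the face, so
$$Z^2\mathsf S_eV(x)=\tilde Z^2V(x)+u_e^2\gamma(x)\ge0.\qquad\square$$

Routing one new packet acts by the averaging operator $\mathsf R=I+\sum_kr_k(\theta)\Delta_{e_k}$. The arrivals of one slot act by $\mathsf A=\sum_mp_m\mathsf R^m$.

**Lemma 2.** *If $(q_m)$ is log-convex, then $\mathsf A$ maps $\mathcal V$ into $\mathcal V$.*

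*Proof.* Averaging over translations preserves (V1). Put $Y=\alpha\sum_kr_k'(\theta)\Delta_{e_k}$, which does not depend on $\theta$. Since $Z\mathsf R^mV=\mathsf R^mZV+m\mathsf R^{m-1}YV$, applying $Z$ twice and collecting powers of $\mathsf R$ gives
$$Z^2\mathsf AV=\sum_{m\ge0}\frac{\mathsf R^m}{m!}\big[q_mZ^2V+2q_{m+1}YZV+q_{m+2}Y^2V\big].\tag{1}$$
The bracket is the trace of the product of
$$\begin{pmatrix}q_m&q_{m+1}\\q_{m+1}&q_{m+2}\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}Z^2V&YZV\\YZV&Y^2V\end{pmatrix}.$$
The first matrix is positive semidefinite by log-convexity. The second is positive semidefinite by (V2), applied to linear combinations of $Z$ and $Y$. Hence (1) is nonnegative. □

*1) Proof of Proposition 2:* The function $V(x)=|x|$ lies in $\mathcal V$. No station feeds itself, so $\mathsf S_e^mV(x)$ is constant for $m\ge x_e$. Thus $\mathsf S_e^\infty$, which empties station $e$, also preserves $\mathcal V$.

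As a function of the initial state and $\theta$, $\mathbb E|X(t)|$ is obtained from $|x|$ by a finite composition of arrival operators and powers of service operators. It therefore lies in $\mathcal V$. Taking $Z=\partial_\theta$ in (V2) gives convexity in $\theta$. □

Propositions 1 and 2 prove all the "if" statements of Theorem 1.

### C. Preliminaries for the Converse

We first allow a link to offer infinite service, and remove this in Lemma 4. Choose a set $F$ of links and a number $c_e$ for each $e\in F$. In each slot, each $e\in F$ independently has a *fault* with probability $\beta$ and then offers $c_e$. In all other cases a link offers $\infty$.

A *chain* is a finite set of faults in slots $\le0$ that includes a fault in slot $0$, and whose consecutive slots differ by at most $\ell$. For a chain $\omega$, let $w_\omega(\boldsymbol r)$ be the expected number of packets left unserved in slot $0$ when $\omega$ contains the only faults. Here the input has been running since time $-\infty$.

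**Lemma 3.** *Let the input be stationary, independent of the faults, and of mean $\lambda$. For each $J$, as $\beta\to0$,*
$$D(\boldsymbol r)=\text{affine}+\sum_{|\omega|\le J}\pi_\omega w_\omega(\boldsymbol r)+O(\lambda\beta^{J+1}),\tag{2}$$
*where $\pi_\omega=\beta^{|\omega|}(1+O(\beta))$ does not depend on $\boldsymbol r$. The constants depend only on $J$, $\ell$ and $|F|$.*

*Proof.* After $\ell$ slots without faults, the state is the same as if no fault had ever occurred. The number left unserved in a slot is therefore zero if that slot has no fault. Otherwise its conditional mean is $w_\omega$, where $\omega$ is the maximal chain ending there. Let $\pi_\omega$ be the probability that this chain is $\omega$.

There are at most $(|F|(\ell+1))^j$ chains with $j$ faults. Each has $\pi_\omega\le\beta^j$ and $w_\omega\le\lambda(j+1)\ell$, which bounds the remainder. The packets that are served contribute the affine term. □

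This gives the following **criterion**. Suppose that on some segment every $w_\omega$ with $|\omega|<J$ is affine, while $\sum_{|\omega|=J}w_\omega$ violates the midpoint inequality. Then $D$ is not convex for small $\beta$.

There is also a **fluid version**. Use Poisson or constant arrivals, and multiply their rate and all $c_e$ by $M$. By the law of large numbers, $w_\omega/M$ converges to its value for divisible traffic, in which simultaneous arrivals at a link are served in proportion. The error in (2) is $O(M\beta^{J+1})$. We may thus check the criterion on these limits, choosing $\beta$ first and $M$ second.

**Lemma 4.** *Let the arrivals have finite variance and the offered services be i.i.d. over time. Suppose that with probability $\pi>0$ all links offer $\infty$ in the same slot. If $\infty$ is replaced by a large integer $C$, then $D$ is finite on the simplex, and it converges pointwise to the original function as $C\to\infty$.*

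*Proof.* Call such a slot good, and fix an integer $C_0>\ell\lambda/\pi$. Let $U(t)\ge|X(t)|$ count the remaining hops of all packets present. For $C\ge C_0$, including $C=\infty$, a good slot completes at least $\min\{C_0,U(t)/\ell\}$ hops. By induction, $U(t)\le\ell C_0+\bar U(t)$, where
$$\bar U(t+1)=\big(\bar U(t)-C_0\mathbf 1\{t\text{ good}\}\big)^++\ell a(t+1).$$
This is a Lindley process with negative drift and increments of finite variance, so its stationary mean is finite [14]. Hence $|X(t)|$ is uniformly integrable over $t$ and $C$.

Run the truncated and original systems on the same randomness. With probability arbitrarily close to one, a long fixed window ending at $t$ either reaches back to the start or contains $\ell$ consecutive good slots. For large $C$, with probability close to one, neither system holds $C$ packets during this window. On these events the systems agree at time $t$. The means therefore converge uniformly in $t$. □

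### D. Necessary Conditions

Below, the source counts as the predecessor of a first link, and the exit as the successor of a last link.

**Proposition 3.** *In each of the following cases, some link laws make $D$ finite and non-convex. In (ii)–(v) the arrivals are Poisson with a suitable rate. In (ii) they may also be constant.*

*(i) $a(t)=1$, and two paths reach a common link from different predecessors.*

*(ii) Two paths have different successors at a common link $e$, and a third path avoids $e$.*

*(iii) Two paths traverse two common links in opposite orders.*

*(iv) Two paths traverse their common links in the same order, have different successors at a common link $e$, and share a later link.*

*(v) The common links of two paths form one segment, which is neither initial in both nor final in both.*

*Proof.* Call the two paths $\mathcal P$ and $\mathcal P'$, and give unused paths probability zero. Lemma 4 applies to each construction, so we may use infinite service.

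**(i)** Let $\mathcal P$ have probability $r$. Suppose first that some common link $g$ has different positions on the two paths. Take $F=\{g\}$, $c_g=1$ and $J=1$. Two packets meet at $g$ in a given slot with probability $r(1-r)$. This is the value of $w_\omega$, and it is strictly concave.

Otherwise all common links have equal positions. Let $g$ be a common link with different predecessors. Its predecessor $u$ on $\mathcal P$ is then a link not on $\mathcal P'$. Take $F=\{u,g\}$, $c_u=0$, $c_g=1$ and $J=4$.

Let $\kappa(t)$ be the number left unserved at $u$ in slot $t-1$. It counts the $\mathcal P$-packets in the current run of faults at $u$, so its mean is linear in $r$. The input to $g$ in slot $t$ is $1+\kappa(t-1)-\kappa(t)$. If the current run of faults at $g$ occupies slots $v_0+1,\dots,0$, the number left at $g$ is
$$\max_{v_0\le v\le0}\big(\kappa(v)-\kappa(0)\big).\tag{3}$$

If the slots $v_0-1,\dots,-1$ meet at most one run of faults at $u$, then (3) is zero or a binomial count, so its mean is affine. Meeting two runs requires at least two faults at $u$ and two at $g$. With at most four faults, the only such chain has faults at $u$ in slots $-3,-1$ and at $g$ in slots $-1,0$. For this chain, (3) is the positive part of a difference of two independent indicators and has mean $r(1-r)$. The criterion applies.

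**(ii)** Name the paths so that $\mathcal P$ continues from $e$ to a link $g$. Use the fluid version with $F=\{e,g\}$, $c_e=4$, $c_g=10$ and $J=2$. Give the three paths the rates $7$, $z$ and $1.1-z$, with $z\in[0.9,1.1]$.

Without faults the input to $g$ is affine in $z$ and at most $8.1$. A fault at $g$ therefore matters only after a fault at $e$. In every chain of at most two faults, the amount left at $e$ is $0$, $3+z$ or $2(3+z)$, which is affine.

It remains to consider a fault at $e$ in slot $s<0$ and a fault at $g$ in slot $0$. The first holds back a fraction $\rho=1-4/(7+z)\in[0.49,0.51]$ of both flows for one slot. The input to $g$ from $\mathcal P$ falls by $7\rho$ in slot $s+1$ and rises by $7\rho$ in slot $s+2$. If $\mathcal P'$ reaches $g$ a distance $d$ after $e$, then $d\ge2$. Its input then falls by $z\rho$ in slot $s+d$ and rises by $z\rho$ in slot $s+d+1$.

For $s\ne-2$, the input to $g$ in slot $0$ is less than $10$. For $s=-2$ it rises by $\rho(7-\chi z)$, where $\chi=1$ if $d=2$ and $\chi=0$ otherwise. It then exceeds $10$: it is at least $7+3.4$ when $\chi=0$, and at least $7.9+2.8$ when $\chi=1$. The amount left is
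$$\text{affine}+\rho(7-\chi z)=\text{affine}-\frac{28(1+\chi)}{7+z},$$
which is strictly concave.

**(iii)** Let $\mathcal P$, with probability $r$, visit $e$ before $g$, and let $\mathcal P'$ visit $g$ before $e$. Take $F=\{e,g\}$, $c_e=c_g=1$, $J=2$ and a small $\lambda$. Until the other link has a fault, each link receives i.i.d. Poisson($\lambda$) input. Chains confined to one link or one slot therefore have constant $w_\omega$.

Consider a fault at $e$ in slot $s<0$ and one at $g$ in slot $0$. Up to $O(\lambda^3)$, $w_\omega$ is the expected number of pairs that would be at $g$ together in slot $0$ if they were alone in the network. The first fault affects only pairs that meet at $e$ in slot $s$. A $\mathcal P'$-packet in such a pair has already passed $g$. Two $\mathcal P$-packets would have met at $g$, and are now separated.

So $w_\omega$ falls by $\lambda^2r^2/2$ for exactly one value of $s$. Adding the symmetric chains gives
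$$\sum_{|\omega|=2}w_\omega=\text{constant}-\tfrac12\lambda^2\big(r^2+(1-r)^2\big)+O(\lambda^3).$$
This violates the midpoint inequality for small $\lambda$.

**(iv)** The parts of the two paths after $e$ satisfy the path condition of (i). Give them the faults used there. Because common links occur in the same order, no faulty link precedes $e$ on either path. Let $e$ offer $1$, except that with probability $\beta'$ it offers $\infty$. Take $\lambda<1$.

The input to $e$ is i.i.d. Poisson($\lambda$). Its packets carry i.i.d. path labels that are independent of the counts. The backlog of $e$ therefore does not depend on $r$, and its output again carries independent labels. In steady state,
$$\mathbb E|S_e-1|=1-\lambda+2\,\mathbb E(S_e-1)^+\le1-\lambda+2\beta'\,\mathbb EX_e.$$
For fixed $\lambda$, $\mathbb EX_e$ is bounded uniformly in $\beta'$. Choosing $\lambda$ near $1$ and then $\beta'$ near $0$ makes the right side arbitrarily small.

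Each $w_\omega$ depends on a finite window of this output and is at most the output in that window. Thus the finitely many $w_\omega$ in (2) approach their values in (i), and the violation found there persists.

**(v)** Let $e$ be the last common link. Name the paths so that $\mathcal P$ continues from $e$ to a link $g$. Let $u$ be a link that precedes the common segment on one of the paths. Both $u$ and $g$ lie on only one of the two paths.

Use the fluid version with $F=\{u,e,g\}$, $c_e=1$, $c_g=2$ and $J=3$. Set $c_u=0$ if $u\in\mathcal P'$, and $c_u=1$ if $u\in\mathcal P$. The rates are $y=5-z$ on $\mathcal P$ and $z$ on $\mathcal P'$, with $z$ near $1$.

Lindley's recursion preserves piecewise affine dependence on $z$. The only other ingredient of $w_\omega$ is the share of $\mathcal P$ in the fluid served during a fault at $e$. This share is $y/5$ unless a fault at $u$ has changed the input to $e$, and it matters only if $g$ has a later fault. So, among chains of at most three faults, we need only examine those with one fault at each link.

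The fault at $u$ causes a dip at $e$, followed one slot later by a burst. The fault at $e$ must fall in one of these two slots. Let $S\le1$ be the amount of $\mathcal P$-fluid that $e$ then serves. Let $N\ge2y$ be the input to $e$ from $\mathcal P$ in that slot and the next, which is affine in $z$.

Link $g$ receives $S$ and then $N-S$, and affine amounts in all other slots. A fault at $g$ leaves nothing in the first of these slots and $N-S-2$ in the second. Therefore
$$\sum_{|\omega|=3}w_\omega=\text{piecewise affine}-(S_{\rm dip}+S_{\rm burst}),$$
where
$$S_{\rm dip}+S_{\rm burst}=\begin{cases}1+\dfrac{5-z}{5+z},&u\in\mathcal P',\\[2mm] \dfrac1{1+z}+\dfrac{9-2z}{9-z},&u\in\mathcal P.\end{cases}$$
At $z=1$ the second derivatives are $20/6^3$ and $1/4-18/8^3$, and both are positive. Choose a nearby interval on which the finitely many piecewise affine terms are affine. The criterion applies. □

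*1) Proof of necessity in Theorem 1(a) and (b):* Call two paths an *initial pair* if their common links form an initial segment of both. Define a *final pair* similarly. Assume that $D$ is always convex.

In (a), case (i) shows that every intersecting pair is initial. In (b), cases (iii) and (iv) show that the common links of two paths form one segment. Case (v) then shows that every intersecting pair is initial or final.

If there is no initial pair, the paths are disjoint in (a) and confluent in (b). Otherwise take any initial pair $\mathcal P,\mathcal P'$, with last common link $e$. By (ii), every path contains $e$. A third path cannot form a final pair with both $\mathcal P$ and $\mathcal P'$, because they differ after $e$. It therefore agrees with them up to $e$.

All paths thus have the same first link, so all pairs are initial. The same argument now shows that the common segment of each pair is common to all paths. Hence the paths form a fan. □

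*2) Proof of necessity in Theorem 1(c):* Suppose $q_{m+1}^2>q_mq_{m+2}$. Choose $\zeta$ with $q_{m+2}-2\zeta q_{m+1}+\zeta^2q_m<0$.

For $k=1,\dots,L+1$, let path $k$ consist of $k$ private links followed by a common link $g$. Let path $0$ be a single private link. This system is confluent. Take $F=\{g\}$, $c_g=m+1$ and $J=1$.

The input $N$ to $g$ in one slot is a sum of independent thinnings of $L+1$ different arrival batches, and $w_\omega=\mathbb E(N-m-1)^+$. By the finite variance, this is a $C^2$ function of $(r_1,\dots,r_{L+1})\in[0,1]^{L+1}$.

The second forward difference of $(x-m-1)^+$ is $\mathbf 1\{x=m\}$. At $(1,0,\dots,0)$, for distinct $k,l\ge2$, we therefore get
$$\partial_1^2w_\omega=\frac{q_{m+2}}{m!},\qquad\partial_1\partial_kw_\omega=\frac{\lambda q_{m+1}}{m!},\qquad\partial_k\partial_lw_\omega=\frac{\lambda^2q_m}{m!},$$
and $\partial_k^2w_\omega=p_m\,\mathbb E[a(a-1)]$. In the direction $\big(1,-\frac{\zeta}{L\lambda},\dots,-\frac{\zeta}{L\lambda}\big)$, the second derivative is
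$$\frac{q_{m+2}-2\zeta q_{m+1}+\zeta^2q_m}{m!}+O(1/L).$$
This is negative for large $L$. It remains negative at nearby interior points of the simplex, with path $0$ taking the remaining probability. The criterion and Lemma 4 complete the proof. □

## IV. The Backlog Sampling Algorithm

### A. Overview

We now use Proposition 2 to learn a routing vector under Poisson arrivals and memoryless forwarding. The source's own random choices provide a likelihood-ratio estimate of the gradient [15], so no perturbation is needed. We combine this estimate with the entropic update used for adversarial bandits [16]. Feedback arrives late, and we handle this by interleaving three copies of the update, as in [17].

### B. Details of Backlog Sampling

The source knows a compact convex set $\mathcal R$ of routing vectors that contains a strictly positive vector. This set plays the role of $\Lambda_\epsilon$ in [1]. We write $\mathrm{KL}$ for relative entropy.

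**Algorithm 1** The backlog sampling algorithm

**Require:** the set $\mathcal R$, episode length $B$, step size $\eta$.

1. Let $\boldsymbol r_1=\boldsymbol r_2=\boldsymbol r_3$ be the maximum-entropy vector in $\mathcal R$.
2. **for** episode $i=1,2,\dots$ **do**
3. &emsp;Use $\boldsymbol r_i$ for $B$ slots. Let $A_{i,k}$ be the number of packets sent to entry $k$.
4. &emsp;Let $Y_i$ be the sum of $|X(t)|$ over the episode.
5. &emsp;If $i\ge2$, set $g_{i-1,k}:=(Y_{i-1}+Y_i)A_{i-1,k}/r_{i-1,k}$ for each $k$, and
$$\boldsymbol r_{i+2}:=\arg\min_{\boldsymbol r\in\mathcal R}\{\eta\langle\boldsymbol g_{i-1},\boldsymbol r\rangle+\mathrm{KL}(\boldsymbol r\|\boldsymbol r_{i-1})\}.$$

All iterates are strictly positive, and each episode requires one convex program in $K$ variables. The length $B$ is chosen so that packets almost never remain for more than $B$ slots.

## V. Theoretical Analysis

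### A. Condition on the Network

Let $G=(I-P)^{-1}$, where $P$ is the forwarding matrix on links. Let $h\ge1$ bound the row sums of $G$, which are the mean numbers of remaining hops. The load of link $e$ is $f_e(\boldsymbol r)=\lambda\sum_kr_kG_{e_ke}$.

**Condition 1:** Arrivals are Poisson, forwarding is memoryless with $h<\infty$, and $K\ge2$. The offered services are fixed integer sequences with values in $[0,C]$, where $C\ge1$. For some $\epsilon\in(0,1]$ and $\sigma\ge0$,
$$\sum_{t\in I}c_e(t)\ge(f_e(\boldsymbol r)+\epsilon)|I|-\sigma$$
for every link $e$, every $\boldsymbol r\in\mathcal R$ and every interval $I\subseteq[1,T]$.

Set $\delta=(T(1+\lambda T))^{-4}$ and
$$\theta=\frac{\epsilon}{2h^2(\lambda+nC)},\qquad z=\sigma+C+\lambda h+1+\frac1\theta\ln\frac{nT^2}{\delta},$$
$$B=\lceil2nhz/\epsilon\rceil\,\lceil2h\rceil\,\lceil\log_2(2+\lambda T/\delta)\rceil.$$

### B. Preliminaries

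The next lemma uses a piecewise linear test function, in the spirit of [18].

**Lemma 5.** *Under Condition 1, let the source choose $\boldsymbol r(t)\in\mathcal R$ as any function of the past. Let the links use any service order that depends only on the past. With probability at least $1-2\delta$, no packet is present in more than $B$ of the slots $1,\dots,T$.*

*Proof.* Treat $X(t)$ as a row vector and put $W(t)=X(t)G$, with $X(0)=S(0)=0$. Then
$$W_e(t+1)=W_e(t)-S_e(t)+f_e(\boldsymbol r(t+1))+\xi_e(t+1),$$
where $\xi_e$ is a martingale difference. It is the centered sum of a compound Poisson variable and at most $nC$ independent variables, with all jumps in $[0,h]$.

Since $\theta h\le1$, its conditional log moment generating function at $\theta$ is at most $\theta^2h^2(\lambda+nC)=\theta\epsilon/2$. By a union bound, with probability at least $1-\delta$,
$$\sum_{t\in I}\xi_e(t)\le\frac\epsilon2|I|+\frac1\theta\ln\frac{nT^2}\delta\quad\text{for all }e\text{ and }I.\tag{4}$$

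Assume (4). Let $\nu_e=\sum_jG_{je}\le nh$ and $L=\max_{e,\,t\le T}W_e(t)/\nu_e$. Given $e$ and $t$, let $s<t$ be the last slot with $X_e(s)<c_e(s)$, or $0$ if there is none. The identity $G=I+GP$ gives
$$W_e(s)=X_e(s)+\sum_jW_j(s)P_{je}\le C+L(\nu_e-1).$$
The link uses all its offered service in slots $s+1,\dots,t-1$. Condition 1, inequality (4) and $f_e\le\lambda h$ now give
$$0\le W_e(t)\le L(\nu_e-1)+z-\frac\epsilon2(t-s).$$
At a pair $(e,t)$ attaining $L$, this yields $L\le z$. Hence $t-s\le2nhz/\epsilon$ for all $e$ and $t$. Link $e$ has no packet left after service in slot $s$, so the same bound holds for the duration of every visit to a link.

By Markov's inequality and the Markov property, a packet makes more than $\lceil2h\rceil j$ visits with probability at most $2^{-j}$. Take $j=\lceil\log_2(2+\lambda T/\delta)\rceil$. A union bound over the packets, whose mean number is $\lambda T$, adds at most $\delta$. □

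Let $N$ be the total number of arrivals and $\mathcal E$ the exceptional event in Lemma 5. Since $\mathbb EN^4\le15(1+\lambda T)^4$, the Cauchy–Schwarz inequality gives
$$\mathbb E[N\mathbf 1_{\mathcal E}]\le\mathbb E[N^2\mathbf 1_{\mathcal E}]\le6/T^2.\tag{5}$$
Outside $\mathcal E$, every packet present arrived in the last $B$ slots. With $b=1+\lambda B$, we thus have $\mathbb E|X(t)|^2=O(b^2)$.

### C. Convergence of Backlog Sampling

Let $X^{\boldsymbol r}$ be the state under the static policy $\boldsymbol r$ and the same offered services.

**Theorem 2.** *Under Condition 1, put $\Psi=TBb^3(K+b)$ and $\eta=\sqrt{(\ln K)/\Psi}$. Starting from an empty network, Algorithm 1 satisfies*
$$\sum_{t=1}^T\mathbb E|X(t)|-\min_{\boldsymbol r\in\mathcal R}\sum_{t=1}^T\mathbb E|X^{\boldsymbol r}(t)|=O\big(\sqrt{\Psi\ln K}\big),$$
*with an absolute constant. The bound is $\sqrt T$ times a polynomial in $n,K,h,\lambda,C,\sigma,1/\epsilon$ and $\log T$.*

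Theorem 2 has two implications. First, it covers i.i.d. links with $\mathbb Ec_e(t)\ge f_e(\boldsymbol r)+2\epsilon$ on $\mathcal R$. By Hoeffding's inequality, Condition 1 then holds with $\sigma=O(C^2\epsilon^{-1}\ln(2nT(1+\lambda)))$, except on sequences that contribute $O(1)$ to the regret. Also, $\mathbb E|X^{\boldsymbol r}(t)|$ is nondecreasing in $t$, as one sees by giving the packets of slot 1 lowest priority. The expected cumulative backlog is therefore at most $T\min_{\mathcal R}D+\tilde O(\sqrt T)$.

Second, the exponent $1/2$ cannot be improved. Take two parallel links, $\lambda=1$, an even $T$, and $C$ a large multiple of $\log T$. In each odd slot, a fair coin selects one link to offer $0$. Otherwise the links offer $C$. Condition 1 holds on the whole simplex with $\epsilon=1$ and $\sigma=C$.

Every online policy has expected cumulative backlog at least $T+T/4$. Using only the link that is blocked less often costs $T+T/4-\Omega(\sqrt T)$ on average, since overflows are negligible. Every online policy thus has regret $\Omega(\sqrt T)$ on some such sequence.

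*1) Proof of Theorem 2:* We may assume $T\ge B$, since otherwise the trivial bound $\lambda T^2$ suffices. The last episode may be short, and $Y_i=0$ after it. Fix $\boldsymbol r^*\in\mathcal R$, and let $Y_i^*$ be the cost of episode $i$ under this static policy.

Let $\mathcal H_i$ be the history through episode $i$. Both $\boldsymbol r_{i-1}$ and $\boldsymbol r_i$ are determined by $\mathcal H_{i-2}$. Let $\Gamma_i(\boldsymbol r,\boldsymbol r')$ be the conditional mean of $Y_i$ given $\mathcal H_{i-2}$ when $\boldsymbol r$ and $\boldsymbol r'$ are used in episodes $i-1$ and $i$. For $i=1$, all terms for episode $0$ are omitted.

By Proposition 2, $\Gamma_i$ is convex. Differentiating the Poisson likelihood gives the score $A_{j,k}/r_{j,k}$ minus a constant that does not depend on $k$. This constant cancels along the simplex. Hence
$$\mathbb EY_i-\mathbb E\Gamma_i(\boldsymbol r^*,\boldsymbol r^*)\le\mathbb E\Big[Y_i\sum_{j=i-1}^{i}\sum_k\frac{A_{j,k}}{r_{j,k}}(r_{j,k}-r_k^*)\Big].\tag{6}$$

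Now consider the policy that follows the algorithm through episode $i-2$ and then uses $\boldsymbol r^*$. Give priority to packets arriving from episode $i-1$ onward, which does not change the law of $X$. These packets evolve as in a network started empty. The same holds in the static run, so their expected cost in episode $i$ is at most $\mathbb EY_i^*$.

By Lemma 5, all older packets leave before episode $i$, except on $\mathcal E$. Thus (5) gives $\mathbb E\Gamma_i(\boldsymbol r^*,\boldsymbol r^*)\le\mathbb EY_i^*+6B/T^2$. Summing (6),
$$\sum_i\mathbb E[Y_i-Y_i^*]\le\sum_i\mathbb E\langle\boldsymbol g_i,\boldsymbol r_i-\boldsymbol r^*\rangle+O(1).\tag{7}$$

The optimality condition in Line 5 gives
$$\eta\langle\boldsymbol g_i,\boldsymbol r_i-\boldsymbol r^*\rangle\le\mathrm{KL}(\boldsymbol r^*\|\boldsymbol r_i)-\mathrm{KL}(\boldsymbol r^*\|\boldsymbol r_{i+3})+\eta\langle\boldsymbol g_i,\boldsymbol r_i-\boldsymbol r_{i+3}\rangle-\mathrm{KL}(\boldsymbol r_{i+3}\|\boldsymbol r_i).$$
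The last two terms total at most $\eta\langle\boldsymbol g_i,\boldsymbol r_i\rangle+\ln\sum_kr_{i,k}e^{-\eta g_{i,k}}$. As $\boldsymbol g_i\ge0$, this is at most $\frac{\eta^2}2\sum_kr_{i,k}g_{i,k}^2$. The maximum-entropy start gives $\mathrm{KL}(\boldsymbol r^*\|\boldsymbol r_1)\le\ln K$. Telescoping over the three residue classes of $i$,
$$\sum_i\langle\boldsymbol g_i,\boldsymbol r_i-\boldsymbol r^*\rangle\le\frac{3\ln K}\eta+\frac\eta2\sum_i\sum_kr_{i,k}g_{i,k}^2.\tag{8}$$

Let $N_i$ be the number of arrivals in episode $i$, and $U_i$ the backlog in the preceding slot. Then $Y_i+Y_{i+1}\le2B(U_i+N_i+N_{i+1})$. Given $\mathcal H_{i-1}$, $N_i$ and $N_{i+1}$, the counts $A_{i,k}$ are multinomial. The conditional mean of $\sum_kA_{i,k}^2/r_{i,k}$ is therefore $(K-1)N_i+N_i^2$.

The variables $U_i,N_i,N_{i+1}$ are independent, and $\mathbb EU_i^2=O(b^2)$. Hence
$$\mathbb E\sum_kr_{i,k}g_{i,k}^2=O\big(B^2b^3(K+b)\big).$$
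There are at most $2T/B$ episodes. By (7) and (8), the regret is $O(\eta^{-1}\ln K+\eta\Psi)$, and the choice of $\eta$ proves the theorem. □

## VI. Conclusion

We determined the path systems on which the delay of static routing is convex for all link laws. They are the fans under general bounded arrivals, and the fans and confluent systems under Poisson arrivals. We also identified the finite-variance arrival laws that preserve convexity on all confluent systems. For Poisson arrivals and memoryless forwarding, convexity yields $\tilde O(\sqrt T)$ regret under a slack condition, with no statistical model of the links.

The classification is a worst-case statement over link laws, so a network outside these classes may still have convex delay for particular links. Our algorithm optimizes only the choice made at the source. Efficiently optimizing splits inside the network, where Proposition 3(ii) shows that convexity can fail, is not addressed here.

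## References

[1] X. Fu and E. Modiano, "A learning approach to minimum delay routing in stochastic queueing networks," *IEEE INFOCOM*, 2023.

[2] D. Cantor and M. Gerla, "Optimal routing in a packet-switched computer network," *IEEE Trans. Computers*, 1974.

[3] R. Gallager, "A minimum delay routing algorithm using distributed computation," *IEEE Trans. Communications*, 1977.

[4] L. Gün, A. Jean-Marie, A. Makowski and T. Tedijanto, "Convexity results for parallel queues with Bernoulli routing," technical report, 1990.

[5] M. Neely and E. Modiano, "Convexity in queues with general inputs," *IEEE Trans. Information Theory*, 2005.

[6] C.-S. Chang, X. Chao and M. Pinedo, "Monotonicity results for queues with doubly stochastic Poisson arrivals: Ross's conjecture," *Advances in Applied Probability*, 1991.

[7] L. Meester and J. G. Shanthikumar, "Regularity of stochastic processes: A theory based on directional convexity," *Probability in the Engineering and Informational Sciences*, 1993.

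[8] S. Dughmi, T. Roughgarden and Q. Yan, "From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions," *ACM STOC*, 2011.

[9] G. Koole, "Monotonicity in Markov reward and decision chains: Theory and applications," *Foundations and Trends in Stochastic Systems*, 2007.

[10] M. Reiman and B. Simon, "Open queueing systems in light traffic," *Mathematics of Operations Research*, 1989.

[11] T. Choudhury, G. Joshi, W. Wang and S. Shakkottai, "Job dispatching policies for queueing systems with unknown service rates," arXiv:2106.04707, 2021.

[12] D. Wang, Q. Zhang and L. Ying, "Zeroth-order policy optimization for scheduling in queueing networks," arXiv:2611.01186, 2026.

[13] Y. Dai and L. Huang, "Adversarial network optimization under bandit feedback: Maximizing utility in non-stationary multi-hop networks," arXiv:2408.16215, 2024.

[14] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, 1962.

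[15] M. Reiman and A. Weiss, "Sensitivity analysis for simulations via likelihood ratios," *Operations Research*, 1989.

[16] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Computing*, 2002.

[17] M. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Information Theory*, 2002.

[18] D. Down and S. Meyn, "Piecewise linear test functions for stability and instability of queueing networks," *Queueing Systems*, 1997.
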